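# The Price of a Subspace Detour: Concentrated Sources and Arbitrary Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subspace detour transports one measure on $\mathbb R^d$ onto another, under the constraint of being optimal between their projections on a $k$-dimensional subspace. Muzellec and Cuturi identified the cheapest detour, the Monge-Knothe map, and proposed it as a nearly optimal transport. We determine when this is so for a random subspace, with no smoothness or log-concavity assumption on the target. First, fix $k$ and consider measures whose entropy and moments have their natural order in $d$. We prove that detours from a source are asymptotically optimal for every target if and only if the source satisfies concentration of measure. Second, let the source be Gaussian and the target have density at most $e^{Ld}$ with respect to it, where $1\le L\le d/k$ and $k\le d/100$. We prove that the detour exceeds the Wasserstein distance by a factor at most $1+C\sqrt{k(L+\log k)/d}$, however close the two measures are. A factor $1+c\sqrt{kL/d}$ does occur once $L$ exceeds a constant. The upper bound extends to Gaussian-smoothed strongly log-concave sources and to unbounded densities.

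## 1 Introduction

Optimal transport (OT) is hard in high dimension and easy in low dimension, and many methods therefore compare measures through their projections [4, 22]. A projection yields a number, whereas generative modelling and domain adaptation need a map. Muzellec and Cuturi [19] obtained one by solving the OT problem on a subspace $E$ and then coupling optimally the conditional measures on the fibers above $E$. The resulting Monge-Knothe (MK) map is the cheapest transport whose projection on $E$ is optimal. Their aim was a map that is nearly optimal in the whole space, but they do not bound its excess cost. Such a bound is delicate: the constraint forces each fiber to be sent onto a single fiber, and conditional measures do not depend continuously on the measure.

**Transport Plans from Projections.** The MK map is a block version of the Knothe-Rosenblatt map [6], and it has been extended to Gromov-Wasserstein problems [3]. Its case $k=1$ is closely related to sliced transport plans [14, 13, 24]. Tanguy, Chapel and Delon [24] show that the best line gives an exactly optimal plan between point clouds when the dimension is large compared with the number of points. Comparisons between sliced and full Wasserstein distances, such as [20], concern the projected cost and not the cost of the lifted plan. The same holds for central limit theorems for random projections [23], which describe marginals and not fibers. The closest estimates come from adapted transport. Blanchet, Larsson, Park and Wiesel [2] bound a fiberwise transport cost by the ordinary one using a modulus of continuity of the conditional measures, and obtain a bound of order $\sqrt{W_1}$ for Lipschitz conditionals. We know of no earlier near-optimality bound that allows a rough target.

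**Our approach.** We draw $E$ at random and use entropy in place of regularity. Write $\overline{\mathrm{MK}}_k^{\,2}$ for the average cost of the detour. Our first result (Theorem 1) identifies the sources for which $\overline{\mathrm{MK}}_k=W_2+o(\sqrt d)$ for all targets with entropy and moments of the natural order. They are exactly those under which $1$-Lipschitz functions have variance $o(d)$, and they include all isotropic log-concave measures. Our second result (Theorem 2 and Proposition 3) gives the approximation ratio from the standard Gaussian measure $\gamma$, with no additive error:
$$\sup_{\nu\le e^{Ld}\gamma,\ \nu\ne\gamma}\ \frac{\overline{\mathrm{MK}}_k(\gamma,\nu)}{W_2(\gamma,\nu)}-1\ \asymp\ \sqrt{\frac{kL}{d}}\qquad\text{for }\ \max(200,\log k)\le L\le \frac dk .\tag{1}$$
The target may be multimodal and discontinuous, with a density exponentially large in the dimension. For a random line, near-optimality holds for density ratios up to $e^{o(d^2)}$ and no further.

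**Paper Structure.** Section 2 recalls the MK transport and the inequalities we use. Section 3 characterizes the sources with nearly optimal detours. Section 4 treats Gaussian and Gaussian-smoothed sources. Two proofs are deferred to the supplementary material.

**Notations.** $E$ is a uniformly distributed $k$-dimensional subspace of $\mathbb R^d$, $F=E^\perp$ and $\varepsilon=k/d$. We write $x_E,x_F$ for the projections of $x$, and $\mathbb E_E$ for the expectation over $E$ alone. The marginal of $\mu$ on $E$ is $\mu_E$, and $\mu_x$ is the law of $X_F$ given $X_E=x$ when $X\sim\mu$. $\mathrm{KL}$ is relative entropy and $I$ is mutual information. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line.

## 2 Subspace Detours: Plans, Entropy and Random Subspaces

**Monge-Knothe Transport.** Let $\mu,\nu\in\mathcal P_2(\mathbb R^d)$ with $\mu$ absolutely continuous, and let $S$ be the Monge map from $\mu_E$ to $\nu_E$. The MK plan of [19] has cost
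$$\mathrm{MK}_E^2(\mu,\nu)=W_2^2(\mu_E,\nu_E)+\int W_2^2(\mu_x,\nu_{S(x)})\,d\mu_E(x)\ \ge\ W_2^2(\mu,\nu).$$
We set $\overline{\mathrm{MK}}_k=(\mathbb E_E\,\mathrm{MK}_E^2)^{1/2}$. Upper bounds on it also apply to $\inf_E\mathrm{MK}_E$, the objective of subspace selection in [19].

Some assumption on the target is needed. If $\nu$ is finitely supported, almost every $E$ separates its atoms. Then $\mathrm{MK}_E^2(\gamma,\nu)\ge d-k$, however small $W_2(\gamma,\nu)$ is.

**Random Subspaces.** For a unit vector $\theta$, the variable $A=|\theta_E|^2$ has law $\mathrm{Beta}(\frac k2,\frac{d-k}2)$. Put $B=1-A$. For integers $j\ge1$ and $1\le q<(d-k)/2$, and for $s>0$,
$$\mathbb EA^j\le\Big(\frac{k+2j}d\Big)^j,\qquad \mathbb EB^{-q}=\prod_{i=1}^q\frac{d-2i}{d-k-2i},\qquad \mathbb P(A\le s\varepsilon)\le(es)^{k/2}.\tag{2}$$
The last bound is from [7]. For a positive definite matrix $M$ with compression $M_E$ to $E$, the Furstenberg-Tzkoni formula [8] states that
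$$\mathbb E_E(\det M_E)^{-d/2}=(\det M)^{-k/2}.\tag{3}$$
Han's inequality [10], applied in a random orthonormal basis, gives
$$\mathbb E_E\,\mathrm{KL}(\rho_E|\gamma_E)\le\varepsilon\,\mathrm{KL}(\rho|\gamma).\tag{4}$$

**Transport and Entropy.** A measure $\rho$ satisfies $T_2(\kappa)$ if $W_2^2(\cdot,\rho)\le2\kappa\,\mathrm{KL}(\cdot|\rho)$. By tensorization, $\rho*\mathcal N(0,\delta^2\mathrm{Id})$ then satisfies $T_2(\kappa+\delta^2)$. If $\rho=e^{-V}$ with $\nabla^2V\succeq\mathrm{Id}/\kappa$, then $\rho$ satisfies $T_2(\kappa)$, and the log-Sobolev inequality gives $W_2(\rho',\rho)\le\kappa\|\nabla\log(\rho'/\rho)\|_{L^2(\rho')}$ [21].

Let $P_t\rho$ be the law of $e^{-t}Y+\sqrt{1-e^{-2t}}Z$ for independent $Y\sim\rho$ and $Z\sim\gamma$. The next lemma restates the cost of the Föllmer coupling, as used by Lehec [12] and Mikulincer [18, Section 3].

**Lemma 1.** *For $\rho\in\mathcal P_2(\mathbb R^d)$, $\ W_2^2(\rho,\gamma)\le24\int_0^{1/4}\mathrm{KL}(P_t\rho|\gamma)\,dt$.*

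*Proof.* Replacing $\rho$ by $P_s\rho$ and letting $s\to0$, we may assume finite entropy. The Föllmer process is $X_s=\mathsf B_s+\int_0^sv_r\,dr$, where $\mathsf B$ is a Brownian motion and $v$ is a martingale. For $s=e^{-2t}$, the law of $X_s/\sqrt s$ is $P_t\rho$, and $\mathrm{KL}(P_t\rho|\gamma)=\frac12\int_0^s\mathbb E|v_r|^2dr$. Hence
$$W_2^2(\rho,\gamma)\le\mathbb E\Big|\int_0^1v_r\,dr\Big|^2=2\int_0^1(1-r)\,\mathbb E|v_r|^2dr=8\int_0^\infty e^{-2t}\,\mathrm{KL}(P_t\rho|\gamma)\,dt.$$
The claim follows because $\mathrm{KL}(P_t\rho|\gamma)$ is nonincreasing. ∎

## 3 Nearly Optimal Detours and Concentration of Measure

**Definition 1 (Admissible and Concentrated Sequences).** For $L\ge1$, let $\mathcal C_d(L)$ be the set of probability measures $\rho$ on $\mathbb R^d$ with $\int|x|^4d\rho\le L^2d^2$ and $\mathrm{KL}(\rho|\gamma)\le Ld$. A sequence $(\rho^d)$ is *admissible* if $\rho^d\in\mathcal C_d(L)$ for some $L$ and all $d$. It is *concentrated* if
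$$\sigma^2(\rho^d):=\sup\{\mathrm{Var}_{\rho^d}(\phi):\phi\text{ is 1-Lipschitz}\}=o(d).$$

For admissible sequences, distances are $O(\sqrt d)$ and $\sigma^2=O(d)$. Concentration thus asks for any improvement on the trivial bound. It says that $(\mathbb R^d,|\cdot|/\sqrt d,\rho^d)$ is a Lévy family [9]. Isotropic log-concave measures are admissible by the solution of the slicing problem, and are concentrated because their Poincaré constant is $O(\log d)$ [11].

**Theorem 1 (Characterization).** *Fix $k\ge1$ and an admissible sequence $(\mu^d)$. The following are equivalent.*

*(i) $(\mu^d)$ is concentrated.*

*(ii) For every admissible sequence $(\nu^d)$, $\ \overline{\mathrm{MK}}_k(\mu^d,\nu^d)=W_2(\mu^d,\nu^d)+o(\sqrt d)$.*

When (i) fails, there is therefore an admissible target with $\limsup\overline{\mathrm{MK}}_k/W_2>1$.

**A detour reveals little information.** Knowing the fiber of a point gives only $O(k)$ nats of information on a slightly noisy copy of that point. Marton [15] showed that concentration is tied to the stability of a measure under such conditioning. We measure this stability by
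$$\Gamma_\rho(s)=\sup\Big\{\big(\mathbb E\,W_2^2(\mathrm{Law}(X|R),\rho)\big)^{1/2}:\ X\sim\rho,\ I(X;R)\le s\Big\}.$$

**Proposition 1.** *Let $\mu,\nu\in\mathcal C_d(L)$, $1\le k\le d$, $\delta>0$ and $\mu'=\mu*\mathcal N(0,\delta^2\mathrm{Id})$. Then*
$$\overline{\mathrm{MK}}_k(\mu,\nu)\le W_2(\mu,\nu)+2\delta\sqrt d+2\,\Gamma_{\mu'}(s),\qquad s=kL+\tfrac k2\log(1+L/\delta^2).$$

*Proof.* Let $(X,Y)$ be an optimal coupling and $X'=X+\delta Z$, with $Z\sim\gamma$ independent. Applying (4) to the law of $Y$ given $X'$ gives
$$I\big(X';(E,Y_E)\big)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y_E|X',E)\,\big|\,\gamma_E\big)\le\varepsilon\big[I(Y;X')+\mathrm{KL}(\nu|\gamma)\big]\le s,$$
because $I(Y;X')\le I(X;X')\le\frac d2\log(1+L/\delta^2)$. The same bound holds with $X$ in place of $Y$. For given $E$, $x\in E$ and $y=S(x)$, consider the chain of measures on $\mathbb R^d$
$$\mathrm{Law}(X|X_E=x),\quad\mathrm{Law}(X'|X_E=x),\quad\mu',\quad\mathrm{Law}(X'|Y_E=y),\quad\mathrm{Law}(Y|Y_E=y).$$
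In root mean square over $E$ and $x\sim\mu_E$, the successive $W_2$ distances are at most $\delta\sqrt d$, $\Gamma_{\mu'}(s)$, $\Gamma_{\mu'}(s)$ and $\delta\sqrt d+W_2(\mu,\nu)$. The squared distance between the two ends is $|x-y|^2+W_2^2(\mu_x,\nu_y)$, whose mean is $\overline{\mathrm{MK}}_k^{\,2}$. ∎

Taking $\delta^2=\varepsilon$ gives a rate, which allows any $k=o(d)$.

**Corollary 1.** *If moreover $\mu$ satisfies $T_2(\kappa)$ with $\kappa\ge1$, then $\overline{\mathrm{MK}}_k\le W_2+C\sqrt{\kappa k(L+\log(d/k))}$.*

*Proof of Theorem 1, (i)⇒(ii).* Fix $\delta>0$, so that $s$ is fixed, and let $\rho=(\mu^d)'$. The Gaussian Poincaré inequality gives $\sigma^2(\rho)\le\sigma^2(\mu^d)+\delta^2=o(d)$. Let $X\sim\rho$ and $I(X;R)\le s$, and let $g_R$ be the density of $\mathrm{Law}(X|R)$ with respect to $\rho$. For $K>1$ we have $\mathbb P(g_R(X)>K)\le(s+1)/\log K$.

A $1$-Lipschitz function $\phi$ with $\int\phi\,d\rho=0$ satisfies $|\phi(x)|\le|x|+\mathbb E|X|$. Splitting $\int\phi g_R\,d\rho$ according to whether $g_R\le K$ and using Kantorovich duality, we get
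$$\mathbb E\,W_1(g_R\rho,\rho)\le K\sigma(\rho)+2\Big(\frac{(s+1)\,\mathbb E|X|^2}{\log K}\Big)^{1/2}.$$
Letting $K\to\infty$ slowly makes this $o(\sqrt d)$. Hölder's inequality gives $\mathbb EW_2^2\le(\mathbb EW_1)^{2/3}(16\,\mathbb E|X|^4)^{1/3}=o(d)$, uniformly in $R$. Thus $\Gamma_\rho(s)=o(\sqrt d)$. Apply Proposition 1 and let $\delta\to0$. ∎

**Sources that are not concentrated.** For the converse, we shear the source along one direction, by an amount given by a Lipschitz function of large variance. A nearly optimal plan must preserve this function, and a plan that is optimal on $E$ cannot. The proof is in the supplementary material.

## 4 Sharp Bounds for Subspace Detours from Gaussian Sources

The bounds of Section 3 are additive, so they give no approximation ratio for nearby measures. We now obtain one for sources of the form
$$\mu=\mu_0*\gamma=e^{-V},\qquad\nabla^2V\succeq\mathrm{Id}/\kappa,\tag{5}$$
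where $\mu_0$ is a probability measure. Then $\nabla^2V\preceq\mathrm{Id}$ and $\kappa\ge1$. Up to scaling, this covers Gaussian measures of condition number $\kappa$, and Gaussian smoothings of strongly log-concave measures.

**Theorem 2 (Approximation Ratio).** *Let $\mu$ satisfy (5), $1\le k\le d/100$ and $1\le L\le d/k$. For every $\nu=f\mu\in\mathcal P_2(\mathbb R^d)$,*
$$\mathbb E_E\big(\mathrm{MK}_E(\mu,\nu)-W_2(\mu,\nu)\big)^2\le C\kappa^2\,\frac kd\Big[(L+\log k)\,W_2^2(\mu,\nu)+\int_{\{f>e^{Ld}\}}f\log f\,d\mu\Big].$$
*In particular, if $f\le e^{Ld}$, then $\overline{\mathrm{MK}}_k\le\big(1+C\kappa\sqrt{k(L+\log k)/d}\,\big)W_2$.*

**Moving along the subspace only.** Let $T=\mathrm{id}+w$ be the Monge map from $\gamma$ to $\nu$. Keep only the component of the displacement in $E$, and set
$$\eta^E=(\mathrm{id}+w_E)_\sharp\gamma .$$
This measure has the same marginal on $E$ as $\nu$, and $w_F$ carries it to $\nu$ within fibers. It remains to show that its fibers are close to Gaussian. Let $P_t^F$ be the Ornstein-Uhlenbeck semigroup acting on the variable $x_F$ only. In view of Lemma 1, the following is the main estimate.

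**Proposition 2.** *Let $1\le k\le d/100$, $1\le L\le2d/k$ and $\nu=f\gamma\in\mathcal P_2(\mathbb R^d)$. Then*
$$\mathbb E_E\int_0^{1/4}\mathrm{KL}(P^F_t\eta^E|\gamma)\,dt\le C\varepsilon\Big[(L+\log k)\,W_2^2(\gamma,\nu)+\int_{\{f>e^{Ld}\}}f\log f\,d\gamma\Big].$$

The proof is in the supplementary material. Although $P_t^F$ does not smooth along $E$, on average over $E$ it gains about $(d-k)/2$ derivatives in $L^2$. This is the mechanism behind Marstrand-type projection theorems [16]. Used at first order, it would lose a factor $\sup f$. We instead expand in $w_E$ to the highest order that the averaging allows. Only the remainder then involves the size of $f$, and it is small enough to absorb it. Displacements too long for the expansion are handled by (3).

By the chain rule for entropy and Lemma 1 on each fiber, the right-hand side of Proposition 2 also bounds, up to a constant,
$$\mathbb E_E\Big[\mathrm{KL}(\nu_E|\gamma_E)+\int W_2^2(\eta^E_y,\gamma_F)\,d\nu_E(y)\Big].\tag{6}$$

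*Proof of Theorem 2.* Let $T=\mathrm{id}+w$ be the Monge map from $\mu$ to $\nu$. Write $X=U+Z$ with independent $U\sim\mu_0$ and $Z\sim\gamma$, and let $Y=T(X)$ and $W=W_2(\mu,\nu)$. For almost every $u$, $T$ is also the Monge map from $\gamma^u=\mathcal N(u,\mathrm{Id})$ to $\nu^u=T_\sharp\gamma^u$. Since $T$ is injective almost everywhere and $V$ is convex, the density $f^u=d\nu^u/d\gamma^u$ satisfies, with $w=w(X)$,
$$\log f^U(Y)=\log f(Y)+V(X)-V(Y)+Z\cdot w+\tfrac12|w|^2\le\log f(Y)+\zeta,$$
where $\zeta=\zeta_0+\frac12|w|^2$ and $\zeta_0=(Z-\nabla V(X))\cdot w$. Given $X$, the vector $Z$ has mean $\nabla V(X)$ and covariance $\mathrm{Id}-\nabla^2V(X)$, so $\mathbb E\zeta_0^2\le W^2$. Also $\zeta\mathbf 1_{\zeta>1}\le|w|^2+4\zeta_0^2$. Hence
$$\mathbb E\big[\log f^U(Y);\ \log f^U(Y)>2Ld\big]\le2\int_{\{f>e^{Ld}\}}f\log f\,d\mu+10W^2 .$$
Apply the bound on (6), with $2L$ in place of $L$, to each pair $(\gamma^u,\nu^u)$, and average over $u$. Setting
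$$H=\mathbb E_U\,\mathrm{KL}(\nu^U_E|\gamma^U_E),\qquad\Delta^2=\mathbb E_{U,Y_E}\,W_2^2\big(\mathrm{Law}(X_F|U,Y_E),\gamma^U_F\big),$$
we find that $\mathbb E_E(H+\Delta^2)$ is at most $C\varepsilon$ times the bracket in the theorem.

Fix $E$, and let $\pi_y$ be the mixture of the measures $\gamma_F^u$ over the law of $U$ given $Y_E=y$. The measure $\mu_y$ is the same mixture over the law of $U$ given $X_E=y$. Data processing and the chain rule give $\int\mathrm{KL}(\pi_y|\mu_y)\,d\nu_E\le H$. With $y=S(x)$, consider the chain of measures on $F$
$$\nu_y,\qquad\mathrm{Law}(X_F|Y_E=y),\qquad\pi_y,\qquad\mu_y,\qquad\mu_x .$$
In root mean square over $x\sim\mu_E$, the successive distances are at most $\|w_F\|$, $\Delta$, $\sqrt{2\kappa H}$ and $\kappa\|w_E\|$, with norms in $L^2(\mu)$. The second bound is the convexity of $W_2^2$. The third is $T_2(\kappa)$ for $\mu_y$. The fourth uses $W_2(\mu_x,\mu_y)\le\kappa|x-y|$, which holds because $\nabla V$ is $1$-Lipschitz, and $W_2(\mu_E,\nu_E)\le\|w_E\|$. Since $W^2=\|w_E\|^2+\|w_F\|^2$, we obtain
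$$0\le\mathrm{MK}_E-W\le\Delta+\sqrt{2\kappa H}+\kappa\|w_E\|.$$
Square and use $\mathbb E_E\|w_E\|^2=\varepsilon W^2$. ∎

**Sharpness.** The loss $\sqrt{kL/d}$ occurs when the target consists of many small clusters that a random projection can tell apart.

**Proposition 3.** *If $200\le L\le d/k$, there is a probability measure $\nu\ne\gamma$ with $\nu\le e^{Ld}\gamma$ and $\overline{\mathrm{MK}}_k(\gamma,\nu)\ge\big(1+\frac1{50}\sqrt{kL/d}\,\big)W_2(\gamma,\nu)$.*

*Proof.* Let $n=k\lfloor L/2\rfloor$ and $\delta=e^{1-L}$. Let $\Theta$ be uniform on $\{\pm\sqrt{d/n}\}^n\times\{0\}^{d-n}$, and let $\nu$ be the law of $Y=\Theta+\delta Z$, with $Z\sim\gamma$ independent. Since $|\Theta|^2=d$, we have $d\nu/d\gamma\le\delta^{-d}e^{d/(2-2\delta^2)}\le e^{Ld}$. Couple $Y$ with $X\sim\gamma$ by taking $\operatorname{sign}\Theta_i=\operatorname{sign}X_i$ for $i\le n$ and $Z_i=X_i$ for $i>n$. Then
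$$\mathbb E\,X\cdot Y=\sqrt{2nd/\pi}+\delta(d-n)\ge\delta d+0.75\sqrt{nd}.$$

Let $\hat\Theta$ minimize $|Y_E-\theta_E|$ over the support of $\Theta$, so that $|(\hat\Theta-\Theta)_E|\le2\delta|Z_E|$. We have $\mathbb P(|Z_E|^2>64k)\le1/64$. By (2) and a union bound,
$$\mathbb P\big(|\hat\Theta-\Theta|^2>d/8\big)\le\tfrac1{64}+2^n\,\mathbb P(A\le2048\,\delta^2\varepsilon)\le\tfrac1{64}+2^n(75\delta)^k\le\tfrac1{32}.$$
Hence $\mathbb E|\hat\Theta-\Theta|^2\le d/4$.

Now let $(X,Y)$ follow the MK plan, and draw $(\Theta,Z)$ from its conditional law given $Y$. Then $\hat\Theta$ is a function of $(E,X_E)$, so $\mathbb E\,X\cdot\hat\Theta=\mathbb E\,X_E\cdot\hat\Theta\le\sqrt{kd}\le0.1\sqrt{nd}$. Since $\Theta-\hat\Theta$ lies in a fixed $n$-dimensional subspace, $\mathbb E\,X\cdot(\Theta-\hat\Theta)\le0.5\sqrt{nd}$. Thus $\mathbb E\,X\cdot Y\le\delta d+0.6\sqrt{nd}$. It follows that $\overline{\mathrm{MK}}_k^{\,2}-W_2^2\ge0.3\sqrt{nd}$. We conclude using $W_2^2\le3d$ and $n\ge kL/3$. ∎

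Theorem 2 and Proposition 3 together prove (1).

**Conclusion and Future Work.** Near-optimality of a random detour requires concentration of the source, and only a weak bound on the entropy or density of the target. Our results concern cost: the transport problems on the fibers still have dimension $d-k$. The lower bounds are for random subspaces, and a selected subspace may do better. We do not know whether the term $\log k$ in Theorem 2 can be removed, or whether that theorem holds for every strongly log-concave source.

## References

[1] L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser, 2005.

[2] J. Blanchet, M. Larsson, J. Park and J. Wiesel. Bounding adapted Wasserstein metrics. arXiv:2407.21492.

[3] C. Bonet et al. Subspace detours meet Gromov-Wasserstein. arXiv:2110.10932.

[4] N. Bonneel, J. Rabin, G. Peyré and H. Pfister. Sliced and Radon Wasserstein barycenters of measures. *J. Math. Imaging Vision*, 2015.

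[5] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 1991.

[6] G. Carlier, A. Galichon and F. Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. *SIAM J. Math. Anal.*, 2010.

[7] S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures Algorithms*, 2003.

[8] H. Furstenberg and I. Tzkoni. Spherical functions and integral geometry. *Israel J. Math.*, 1971.

[9] M. Gromov and V. Milman. A topological application of the isoperimetric inequality. *Amer. J. Math.*, 1983.

[10] T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 1978.

[11] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023; B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.*, 2025.

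[12] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.

[13] X. Liu et al. Expected sliced transport plans. *ICLR*, 2025.

[14] G. Mahey, L. Chapel, G. Gasso, C. Bonet and N. Courty. Fast optimal transport through sliced generalized Wasserstein geodesics. *NeurIPS*, 2023.

[15] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*, 1986.

[16] P. Mattila. *Fourier Analysis and Hausdorff Dimension.* Cambridge University Press, 2015.

[17] R. McCann. A convexity principle for interacting gases. *Adv. Math.*, 1997.

[18] D. Mikulincer. Stability of Talagrand's Gaussian transport-entropy inequality via the Föllmer process. arXiv:1906.05904.

[19] B. Muzellec and M. Cuturi. Subspace detours: building transport plans that are optimal on subspace projections. *NeurIPS*, 2019.

[20] J. Niles-Weed and J. Shkrob. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374.

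[21] F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.

[22] F.-P. Paty and M. Cuturi. Subspace robust Wasserstein distances. *ICML*, 2019.

[23] G. Reeves. Conditional central limit theorems for Gaussian projections. arXiv:1612.09252.

[24] E. Tanguy, L. Chapel and J. Delon. Sliced transport plans. arXiv:2508.01243.

## 5 Supplementary Material

### 5.1 Proof of Theorem 1, (ii)⇒(i)

Here constants may depend on $k$ and on the sequence, but not on $d$. Suppose that (ii) holds and that $\sigma^2(\mu^d)\ge cd$ along a subsequence, to which we restrict. Let $X\sim\mu^d$.

**The target.** Choose a unit vector $\mathbf e$ with $\mathbb E(X\cdot\mathbf e)^2\le L$, and a $1$-Lipschitz $\phi$ with $\phi(0)=0$ and variance at least $cd/2$. Truncating $\phi$ at $\pm K\sqrt d$ changes it by at most $L\sqrt d/K$ in $L^2(\mu^d)$. Composing it with the projection on $\mathbf e^\perp$ changes it by at most $\sqrt L$. Take $K$ large, then center and divide by $\sqrt d$. For large $d$ this gives a $d^{-1/2}$-Lipschitz function $h$, constant in the direction $\mathbf e$, with
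$$|h|\le C,\qquad\mathbb Eh(X)=0,\qquad\alpha:=\mathbb Eh(X)^2\ge c .$$
Let $\nu^d$ be the law of $Y=X+\sqrt d\,h(X)\,\mathbf e$. This shear is a bijection preserving Lebesgue measure, so it preserves differential entropy. It moves points by $O(\sqrt d)$, so $(\nu^d)$ is admissible. Moreover $h(Y)=h(X)$ and $W_2^2\le\alpha d$.

**A nearly optimal plan preserves $h$.** Given $E$, let $(X,Y')$ follow the MK plan. The triangle inequality in $L^2$ gives $\mathbb E((Y'-X)\cdot\mathbf e)^2\ge\alpha d-O(\sqrt d)$. The component of $Y'-X$ in $\mathbf e^\perp$ has length at least $\sqrt d\,|h(Y')-h(X)|$. Therefore
$$\overline{\mathrm{MK}}_k^{\,2}-W_2^2\ge d\,\mathbb E\big(h(Y')-h(X)\big)^2-O(\sqrt d),$$
and (ii) implies $\mathbb E(h(Y')-h(X))^2\to0$.

Let $v=\sqrt d\,\mathbf e_E$. Then $\mathbb E|v|^2=k$, and $\mathbb E(v\cdot Y'_E)^2=O(1)$ by (2) and the fourth moment bound. Consequently
$$\mathbb E\,h(X)\,v\cdot Y'_E=\mathbb E\,h(Y)\,v\cdot Y_E+o(1)=\mathbb E\,h(X)\,v\cdot X_E+k\alpha+o(1).$$
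Expanding $|Y_E'-X_E-h(X)v|^2\ge0$ now gives
$$\mathbb E_EW_2^2(\mu^d_E,\nu^d_E)=\mathbb E|Y'_E-X_E|^2\ge k\alpha-o(1).\tag{7}$$

**The projected shear is not optimal.** The coupling $(X_E,Y_E)$ has average cost $k\alpha$. Take two independent copies $(X^1,Y^1)$ and $(X^2,Y^2)$, and put
$$a=(X^1-X^2)_E,\qquad\lambda=h(X^1)-h(X^2),\qquad b=(Y^1-Y^2)_E=a+\lambda v.$$
Exchange $Y^1$ and $Y^2$ when $a\cdot b<0$. This event is symmetric in the two copies, so the marginals are unchanged. We obtain
$$\mathbb E_EW_2^2(\mu^d_E,\nu^d_E)\le k\alpha-\mathbb E(a\cdot b)_-.$$
Since $\mathbb E\lambda^2=2\alpha$ and $\lambda$ is bounded, Markov's inequality gives an event of probability at least $c$, independent of $E$, on which
$$|\lambda|\ge c,\qquad r:=|X^1-X^2|/\sqrt d\le C,\qquad|(X^1-X^2)\cdot\mathbf e|\le C.$$
On this event $r\ge|\lambda|\ge c$, so the angle between $X^1-X^2$ and $\mathbf e$ tends uniformly to $\pi/2$. Conditionally on the two copies, the Gram matrix of $(a/r,v)$ then converges in law to that of two independent standard Gaussian vectors $G,G'\in\mathbb R^k$. The expectation of $(r^2|G|^2+r\lambda\,G\cdot G')_-$ is positive and continuous on the compact range of $(r,\lambda)$. Hence $\liminf\mathbb E(a\cdot b)_->0$, which contradicts (7). ∎

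### 5.2 Proof of Proposition 2

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\gamma)$, with the Hilbert-Schmidt norm on tensors. Let $W=\|w\|=W_2(\gamma,\nu)$ and $J=\lfloor(d-k-1)/2\rfloor\ge d/4$. Throughout, $0<t\le1/4$.

**Densities.** We have $T=\nabla\varphi$ with $\varphi$ convex [5], and the Alexandrov Hessian $M=\nabla^2\varphi$ is positive definite almost everywhere. For $0\le\tau\le1$, the density $\rho_\tau$ of $(\mathrm{id}+\tau w)_\sharp\gamma$ with respect to $\gamma$ satisfies almost everywhere [17]
$$\log\rho_\tau(x+\tau w)=\tau\,x\cdot w+\tfrac{\tau^2}2|w|^2-\log\det\big((1-\tau)\mathrm{Id}+\tau M\big),\qquad\rho_1=f.\tag{8}$$
For almost every $x_F$, the map $x_E\mapsto x_E+w_E$ is the gradient of a convex function whose Hessian is $M_E\succ0$ almost everywhere. It is therefore injective on a set of full measure. By the change of variables formula [1, Lemma 5.5.3], $\eta^E=g_E\gamma$ with
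$$\log g_E(x+w_E)=x_E\cdot w_E+\tfrac12|w_E|^2-\log\det M_E.\tag{9}$$
For $0\le u\le1$, let $K_Eu\le g_E$ be the density of $(\mathrm{id}+w_E)_\sharp(u\gamma)$ with respect to $\gamma$.

**Averaging gains derivatives.** Let $N=-\Delta+x\cdot\nabla=N_E+N_F$ be the number operator, split along $E\oplus F$. Thus $P_t^F=e^{-tN_F}$. Consider a tensor field $\Xi=u\,v^{\otimes(j+i)}\in L^2(\gamma)$, where the function $u$ and the vector field $v$ do not depend on $E$. Define a linear functional on polynomials by
$$\mathcal D_t^{j,i}\Xi:\ \chi\longmapsto\int u\ \nabla^{j+i}(P_t^F\chi)\big[v_E^{\otimes j}\otimes v_F^{\otimes i}\big]\,d\gamma .$$
When its dual $L^2(\gamma)$ norm is finite, we identify it with a function.

**Lemma 2.** *For $1\le j\le J$ and $i\ge0$,*
$$\mathbb E_E\|\mathcal D^{j,i}_t\Xi\|^2\le j!\,i!\,\Big(\frac{C(k+j)}{td}\Big)^jt^{-i}\,\|\Xi\|^2,\tag{10}$$
$$\mathbb E_E\|\mathcal D^{1,0}_tv\|^2\le C\varepsilon\big(\|v\|^2+\langle v,N(1+tN)^{-2}v\rangle\big).\tag{11}$$

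*Proof.* The operator $\nabla_E^j\nabla_F^i$ maps the joint eigenspace $(N_E,N_F)=(p+j,p'+i)$ into the eigenspace $(p,p')$. It multiplies squared norms by $\frac{(p+j)!}{p!}\frac{(p'+i)!}{p'!}$. Let $\Pi$ project the first $j$ tensor indices on $E$. By Cauchy-Schwarz and the bound $y^ie^{-ty}\le i!\,t^{-i}$,
$$\|\mathcal D_t^{j,i}\Xi\|^2\le j!\,i!\,t^{-i}\Big\langle\Pi\Xi,\binom{N_E+j}{j}e^{-tN_F}\Pi\Xi\Big\rangle.\tag{12}$$
For every $s>0$,
$$\binom{p+j}j\le8^j+(9/s)^j(1+s)^{p/2}.\tag{13}$$
Indeed, the first term suffices if $p\le2j$. If $p>2j$, the left side is at most $(3ep/2j)^j$, and Bernoulli's inequality gives $sp/2j\le(1+s)^{p/2j}$.

Put $r=(k+j)/d$ and $\beta=j/(8r)\le d/8$. We apply (13) with $s=\beta/n$ on the eigenspace $N=n\ge1$. For $n=0$ the first term suffices. By (2), the first terms together contribute at most
$$8^j\,\mathbb E_E\|\Pi\Xi\|^2=8^j\,\mathbb EA^j\,\|\Xi\|^2\le(16r)^j\|\Xi\|^2$$
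to the mean of the inner product in (12).

In the second terms we drop $\Pi$, which commutes with $N_E$ and $N_F$. Identify the eigenspace $N=n$ with the homogeneous polynomials of degree $n$, by taking leading parts. For $a,b>0$, the operator $a^{N_E}b^{N_F}$ then sends $\chi(x)$ to $\chi(ax_E+bx_F)$. Its average over $E$ is self-adjoint. Evaluating an eigenfunction at a maximum of its modulus on the unit sphere shows that every eigenvalue of the average is at most $\mathbb E(a^2A+b^2B)^{n/2}$ in modulus. Since $e^{-2t}\le1-t$, on this eigenspace
$$\mathbb E_E\big[(9/s)^j(1+s)^{N_E/2}e^{-tN_F}\big]\preceq(9n/\beta)^j\,\mathbb E\,e^{\beta A/2-tnB/2}.$$
Let $q=\max(j,2)$. We have $(1+tn)^qe^{-tnB/2}\le2(q/B)^q$ and $q^q\le4j^j$, so the right side is at most
$$(Crn)^j(1+tn)^{-q}\ \mathbb E\big[e^{\beta A/2}B^{-q}\big].$$

We claim that the last expectation is at most $C^j$. By (2), $\mathbb EB^{-l}\le e^{4\varepsilon l}$ for integers $l\le d/4$, and $\mathbb EB^{-J}\le d^J/J!\le e^d$. If $j\le d/8$, use $e^A\le1/B$ and take $l=q+\lceil\beta/2\rceil$. Then $l\le d/4$, and $\varepsilon l\le4j$ because $\varepsilon\beta\le j/8$. If $j>d/8$, the expectation is at most $e^{d/16}e^d\le C^j$. This proves the claim.

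The inner product in (12) therefore has mean at most $(Cr)^j\langle\Xi,(1+N^j(1+tN)^{-q})\Xi\rangle$. This gives (10) and (11). ∎

**Expansion to order $J$.** Define
$$z_t(x)=\frac{\varepsilon|w(x)|^2}t,\qquad\mathcal G=\big\{x:\ \log f(T(x))\le Ld,\ \ |x|\,|w(x)|\le d\big\}.$$

**Lemma 3.** *There are universal constants $c_1\in(0,1]$ and $C_1\ge1$ with the following property. If $0\le u\le1$ does not depend on $E$ and vanishes outside $\mathcal G\cap\{z_t\le c_1k\}$, then*
$$\mathbb E_E\big\|P_t^F(K_Eu-u)-\mathcal D_t^{1,0}(uw)\big\|^2\le\int u^2\,(e^{C_1z_t}-1)^2\,d\gamma .$$

*Proof.* Let $\chi$ be a polynomial and $\psi=P_t^F\chi$. Apply Taylor's formula, and expand its remainder around $x+\tau w$, using $x+\tau w_E=(x+\tau w)-\tau w_F$:
$$\psi(x+w_E)=\sum_{j<J}\frac{\nabla^j\psi(x)[w_E^{\otimes j}]}{j!}+J\int_0^1(1-\tau)^{J-1}\sum_{i\ge0}\frac{(-\tau)^i}{J!\,i!}\,\nabla^{J+i}\psi(x+\tau w)\big[w_E^{\otimes J}\otimes w_F^{\otimes i}\big]\,d\tau .$$
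The base points no longer depend on $E$. Integrating against $u\gamma$ gives, as functionals on polynomials,
$$P_t^F(K_Eu-u)=\sum_{j=1}^{J-1}\frac{\mathcal D_t^{j,0}(uw^{\otimes j})}{j!}+J\int_0^1(1-\tau)^{J-1}\sum_{i\ge0}\frac{(-\tau)^i}{J!\,i!}\,\mathcal D_t^{J,i}\Xi_{\tau,i}\,d\tau.\tag{14}$$
Here $\Xi_{\tau,i}(x+\tau w)=\rho_\tau(x+\tau w)\,u(x)\,w(x)^{\otimes(J+i)}$, and $\Xi_{\tau,i}$ vanishes off the image of $\mathrm{id}+\tau w$. This map is injective for $\tau<1$, so $\Xi_{\tau,i}$ has the form required in Lemma 2, and
$$\|\Xi_{\tau,i}\|^2=\int u^2|w|^{2(J+i)}\rho_\tau(x+\tau w)\,d\gamma .$$

Let $a=z_t/k=|w|^2/(td)$, so that $a\le1$ where $u\ne0$. By (10) and $(k+j)^j/j!\le e^j\binom{k+j}j$, the $j$-th term of (14) has root mean square norm at most
$$y_j=\binom{k+j}j^{1/2}\big\|u\,(C'a)^{j/2}\big\|$$
for a universal $C'\ge1$.

For the remainder, we claim that where $u\ne0$,
$$(1-\tau)^{2J-2}\rho_\tau(x+\tau w)\le C^d.\tag{15}$$
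There $|x\cdot w|\le d$ and $|w|^2\le d$, so the first two terms of (8) sum to at most $2d$. For $\tau\le1/2$ the determinant in (8) is at least $2^{-d}$, which proves (15). For $\tau>1/2$, note that (8) at $\tau=1$ gives $\det M\ge e^{-(L+1)d}$. Let $\vartheta=1-(2J-2)/d$, so that $0<\vartheta\le5\varepsilon$. Each eigenvalue $\lambda$ of $M$ satisfies $1-\tau+\tau\lambda\ge(1-\tau)^{1-\vartheta}(\lambda/2)^\vartheta$. The determinant is thus at least $(1-\tau)^{2J-2}\,2^{-d}e^{-\vartheta(L+1)d}$. Since $\vartheta(L+1)\le20$, this proves (15).

By (10), (15) and $|w|^2/t\le d$, the remainder in (14) has root mean square norm at most
$$J\,C^d\,y_J\sum_{i\ge0}(d^i/i!)^{1/2}\le J\,C^d\sqrt2\,e^d\,y_J .$$
As $J\ge d/4$, the prefactor can be absorbed in $y_J$ by enlarging $C'$.

In particular, the right side of (14) is in $L^2(\gamma)$ for almost every $E$. Both sides then define signed measures with exponential moments and with the same polynomial moments, so (14) is an identity of functions.

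Take $c_1=1/(4C')$, so that $s=2C'a\le1/2$ where $u\neq0$. By Cauchy-Schwarz,
$$\Big(\sum_{j=2}^Jy_j\Big)^2\le\sum_{j\ge2}2^jy_j^2=\int u^2\big[(1-s)^{-k-1}-1-(k+1)s\big]\,d\gamma .$$
The bracket is at most $3k^2s^2e^{8ks}\le(e^{8ks}-1)^2$. The lemma follows with $C_1=16C'$. ∎

**Three classes of displacements.** At time $t$, partition $\mathbb R^d$ into
$$\mathcal S_t=\mathcal G\cap\{z_t\le c_1\},\qquad\mathcal M_t=\mathcal G\cap\{c_1<z_t\le c_1k\},\qquad\mathcal L_t=\mathbb R^d\setminus(\mathcal S_t\cup\mathcal M_t).$$
Let $\Psi(y)=|y|\log(1+|y|)$. This function is convex, with $\Psi(y)\le y^2$ and $\Psi(y+y')\le4\Psi(y)+4\Psi(y')$. Also $(1+y)\log(1+y)-y\le2\Psi(y)$ for $y\ge-1$. Therefore
$$\mathrm{KL}(P_t^F\eta^E|\gamma)\le C\sum_{\mathcal A\in\{\mathcal S_t,\mathcal M_t,\mathcal L_t\}}\int\Psi\big(P_t^F(K_E\mathbf 1_{\mathcal A}-\mathbf 1_{\mathcal A})\big)\,d\gamma .$$
We bound the three terms after averaging over $E$ and integrating over $t\in(0,1/4]$.

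**Short displacements.** Let $v=w\mathbf 1_{\mathcal G}$ and $v_t=w\mathbf 1_{\mathcal S_t}$, and let $Q_t=tN(1+tN)^{-2}$. By Lemma 3 and (11),
$$\mathbb E_E\|P_t^F(K_E\mathbf 1_{\mathcal S_t}-\mathbf 1_{\mathcal S_t})\|^2\le C\int_{\mathcal S_t}z_t^2\,d\gamma+C\varepsilon W^2+\frac{C\varepsilon}t\langle v_t,Q_tv_t\rangle .$$
For the first term, $\int_0^\infty z_t^2\mathbf 1_{z_t\le c_1}dt=c_1\varepsilon|w|^2$.

For the last term, put $\lambda=c_1/\varepsilon$, so that $|v_t|\le\sqrt{\lambda t}$. The operator $Q_t=(1+tN)^{-1}-(1+tN)^{-2}$ is positive semidefinite, and is a difference of two Markov operators. Hence $|Q_tv_t|\le2\sqrt{\lambda t}$. Write
$$\langle v_t,Q_tv_t\rangle=\langle v_t,Q_tv\rangle-\langle Q_tv_t,v-v_t\rangle$$
and use $2\langle v_t,Q_tv\rangle\le\langle v_t,Q_tv_t\rangle+\langle v,Q_tv\rangle$. This gives
$$\langle v_t,Q_tv_t\rangle\le\langle v,Q_tv\rangle+4\sqrt{\lambda t}\int_{\{|w|^2>\lambda t\}}|w|\,d\gamma .$$
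Since $\int_0^\infty n(1+tn)^{-2}dt\le1$, the right side has integral at most $W^2+8W^2$ against $dt/t$. Short displacements contribute at most $C\varepsilon W^2$.

**Medium displacements.** Let $u=\mathbf 1_{\mathcal M_t}e^{-C_1z_t}$, $b=P_t^FK_E\mathbf 1_{\mathcal M_t}$ and $b'=P_t^FK_Eu\le b$. By Lemma 3 and (10) with $j=1$,
$$\mathbb E_E\|b'\|^2\le C\int u^2\big(1+z_t+e^{2C_1z_t}\big)\,d\gamma\le C\gamma(\mathcal M_t).$$
Data processing gives
$$\int b\log(b/b')\,d\gamma\le\int_{\mathcal M_t}\log(1/u)\,d\gamma=C_1\int_{\mathcal M_t}z_t\,d\gamma .$$
Using $\frac{1+b}{1+b'}\le\frac b{b'}$ and then $\log y\le y$, we have pointwise
$$\Psi(b)\le2b\log\frac b{b'}+b\log\frac{b'(1+b')}b\le2b\log\frac b{b'}+b'(1+b').$$
Moreover $\int\Psi(P_t^F\mathbf 1_{\mathcal M_t})\,d\gamma\le\gamma(\mathcal M_t)$. As $z_t>c_1$ on $\mathcal M_t$, the term at time $t$ has mean at most $C\int_{\mathcal M_t}z_t\,d\gamma$. Finally,
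$$\int_0^\infty z_t\mathbf 1_{c_1<z_t\le c_1k}\,dt=\varepsilon|w|^2\log k .$$
Medium displacements contribute at most $C\varepsilon W^2\log k$.

**Long displacements.** Let $G(x)=(\log g_E(x+w_E))_+$. For any set $\mathcal A$, possibly depending on $E$ and $t$, and for $b=K_E\mathbf 1_{\mathcal A}$ or $b=\mathbf 1_{\mathcal A}$, we have
$$\int\Psi(P_t^Fb)\,d\gamma\le\int_{\mathcal A}(1+G)\,d\gamma,\qquad\int\Psi(P_t^Fb)\,d\gamma\le\int_{\mathcal A}e^{\,G+d-t|x_F|^2/4}\,d\gamma.\tag{16}$$
The first bound follows from Jensen's inequality and $K_E\mathbf 1_{\mathcal A}\le g_E$. For the second, let $\omega=e^{|x_F|^2/4}$. Cauchy-Schwarz gives $(P_t^Fb)^2\le P_t^F(b^2/\omega)\,P_t^F\omega$, hence $\|P_t^Fb\|^2\le\int b^2\,(P^F_{2t}\omega/\omega)\,d\gamma$. With $s=1-e^{-4t}\in[2t,4t]$, a Gaussian integration gives
$$P^F_{2t}\omega/\omega\le(1-s/2)^{-d/2}e^{-s|x_F|^2/8}\le e^{\,d-t|x_F|^2/4}.$$
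This proves the second bound, since $\mathrm{id}+w_E$ preserves $x_F$.

Next we estimate $G$. Let $\ell(x)=\log f(T(x))$ when this exceeds $Ld$, and $\ell(x)=0$ otherwise. Let $\xi=(\varepsilon\log\det M-\log\det M_E)_+$, so that $\mathbb E_Ee^{d\xi/2}\le2$ by (3). Subtracting $\varepsilon$ times (8) at $\tau=1$ from (9) gives $G\le G_0+G_1$, where
$$G_0=\varepsilon\ell+|w_E|^2,\qquad G_1=kL+|x_E||w_E|+\varepsilon|x||w|+\xi\ \ge1 .$$
By (2),
$$\mathbb E_EG_0=\varepsilon(\ell+|w|^2),\qquad(\mathbb E_EG_1^4)^{1/4}\le C\big(kL+\varepsilon|x||w|\big).\tag{17}$$

Apply the second bound of (16) to the part of $\mathcal L_t$ where $|x||w|>d$ and $t|x_F|^2\ge8(G+d)$. There the integrand is at most $e^{-t|x_F|^2/8}$. Apply the first bound to the rest of $\mathcal L_t$. For fixed $x$, let $\Lambda(x)$ be the integral over $t\in(0,1/4]$ of the resulting integrand. We show that
$$\mathbb E_E\Lambda(x)\le C\varepsilon\big(L|w(x)|^2+\ell(x)\big).\tag{18}$$

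*Case 1: $|x||w|\le d$ and $\ell=0$.* Then $x\in\mathcal G$, and $x\in\mathcal L_t$ only for $t<|w|^2/(c_1d)$. Thus $\Lambda\le G_0+2G_1|w|^2/(c_1d)$. Since $\mathbb E_EG_1\le CkL$, (18) follows.

*Case 2: $|x||w|\le d$ and $\ell>Ld$.* Then $\Lambda\le G_0+2G_1$ and $\mathbb E_EG_1\le CkL\le C\varepsilon\ell$, which gives (18).

*Case 3: $y:=|x||w|/d>1$.* Then
$$\Lambda\le\frac8{|x_F|^2}+(1+G)\min\Big(1,\frac{8(G+d)}{|x_F|^2}\Big)\le CG_0+C\,\frac{G_1(G_1+d)}{|x_F|^2},$$
as one sees by treating $G_0\ge G_1$ and $G_0<G_1$ separately. By (17) and $kL\le2d$, the $L^4$ norms over $E$ of $G_1$ and $G_1+d$ are at most $CkLy$ and $Cdy$. By (2), the $L^2$ norm of $|x_F|^{-2}$ is at most $C|x|^{-2}$. By Hölder's inequality the last term has mean at most $CkLd\,y^2/|x|^2=C\varepsilon L|w|^2$. This proves (18).

Since $\int\ell\,d\gamma=\int_{\{f>e^{Ld}\}}f\log f\,d\gamma$, long displacements contribute at most
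$$C\varepsilon\Big(LW^2+\int_{\{f>e^{Ld}\}}f\log f\,d\gamma\Big).$$
Adding the three contributions proves Proposition 2. ∎
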